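# An elementary proof of the noise amplification bound for primal-dual gradient flow dynamics in strongly convex problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns primal-dual gradient flow dynamics, perturbed by additive white noise, for minimizing $f(x)+g(Tx)$. The function $f$ is continuously differentiable and $m_f$-strongly convex, $g$ is closed, proper, and convex, and $T$ is any matrix. Mohammadi and Jovanović used integral quadratic constraints to bound the long-run average of the mean-squared primal error by the total noise intensity divided by $2m_f$. We derive this bound, for any square-integrable initial state, from two tangent inequalities, the ordinary chain rule, and the independence of the noise increments. The proof involves no matrix inequality, no stochastic calculus, and no Lipschitz condition on $\nabla f$. A short additional argument gives the same bound for feasible problems that have no Lagrange multiplier.**

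***Index Terms*—Convex optimization, noise amplification, primal-dual dynamics, proximal augmented Lagrangian, saddle functions.**

## I. Introduction

The proximal augmented Lagrangian [1] turns a non-smooth composite optimization problem into a differentiable saddle-point problem. Descending this function in the primal variable and ascending it in the dual variable gives a continuous-time algorithm that can often be run over a network. When gradients or messages are noisy, the primal variable keeps fluctuating around the minimizer. The long-run average of its mean-squared error is called the *noise amplification*.

The response of primal-dual dynamics to disturbances was studied through the $\mathcal H_2$ norm for quadratic programs in [2], and through the $\mathcal L_2$ gain for smooth problems in [3]. Mohammadi and Jovanović [4] treated non-smooth problems whose smooth part is $m_f$-strongly convex. For $n$ primal and $k$ dual variables, driven by noise of intensities $s_1$ and $s_2$, their main result [4, Theorem 3] bounds the noise amplification by $(ns_1+ks_2)/(2m_f)$. Their proof rewrites the dynamics as a linear system in feedback with two nonlinearities and describes these by quadratic constraints, one of which involves a Lipschitz constant of the gradient. It then solves a linear matrix inequality (LMI) and applies a stochastic performance lemma, for whose proof the reader is referred to the arguments of [5, Theorem 7.2].

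In this paper, we prove that theorem from two observations. First, adding to the state all the noise that has yet to arrive before a fixed horizon produces a continuously differentiable path. The added term is independent of the current state, so it drops out of the expected rate of energy dissipation. Second, the proximal augmented Lagrangian is strongly convex in the primal variable and concave in the dual variable, and this alone bounds the dissipation rate from below.

Both observations are related to earlier work. The second is Rockafellar's monotonicity argument for saddle functions [6], with the strong convexity term retained. Our energy is the squared Euclidean distance, which is the Lyapunov function in [1, Theorem 2] and the storage function in [4]. Applying Itô's formula to such an energy is the standard way to analyze noisy gradient and monotone flows. This is done for compact feasible sets in [7], [8], for gradients and cocoercive operators in [9], and for Lipschitz monotone operators with a correction term in [10]. The inequality in our Lemma 1 is of this known type, but we obtain it without stochastic integration. Removing the noise to get an ordinary differential equation is also classical, being the simplest case of the Doss–Sussmann transformation [11], [12]. Here we additionally shift by the terminal value of the noise, which makes the cross term vanish in expectation.

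Section II sets up the problem and the noisy dynamics. Section III proves the bound in the setting of [4], where the noiseless dynamics have an equilibrium. Section IV removes the need for an equilibrium, and Section V concludes.

## II. Proximal Augmented Lagrangian

Consider the problem

$$
\begin{array}{ll} \underset{x,z}{\text{minimize}} & f(x)+g(z)\\ \text{subject to} & Tx-z=0. \end{array} \tag{1}
$$

Throughout, $f\colon\mathbb R^n\to\mathbb R$ is continuously differentiable and $m_f$-strongly convex with $m_f>0$, $g\colon\mathbb R^k\to\mathbb R\cup\{\infty\}$ is closed, proper, and convex, and $T\in\mathbb R^{k\times n}$ is arbitrary. We assume that (1) is feasible, i.e., $g(Tx)<\infty$ for some $x$. It then has a unique solution $(x^\star,Tx^\star)$.

For $\mu>0$, the Moreau envelope of $g$ is

$$
\mathrm M_{\mu g}(\xi):=\min_z\left(g(z)+\tfrac1{2\mu}\|z-\xi\|^2\right),
$$

and the minimizing $z$ is denoted by $\mathbf{prox}_{\mu g}(\xi)$. The envelope is convex and continuously differentiable, with $\mu\nabla\mathrm M_{\mu g}(\xi)=\xi-\mathbf{prox}_{\mu g}(\xi)$ [13, Theorem 2.26]. The proximal augmented Lagrangian is

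$$
\mathcal L_\mu(x;\nu):=\inf_z\left(f(x)+g(z)+\langle\nu,Tx-z\rangle+\tfrac1{2\mu}\|Tx-z\|^2\right). \tag{2}
$$

Completing the square gives

$$
\mathcal L_\mu(x;\nu)=f(x)+\mathrm M_{\mu g}(Tx+\mu\nu)-\tfrac\mu2\|\nu\|^2. \tag{3}
$$

With $\psi:=(x,\nu)$, the primal-dual gradient flow dynamics are $\dot\psi=-F(\psi)$, where $F$ is the continuous map

$$
F(\psi):=\begin{bmatrix}\nabla_x\mathcal L_\mu(x;\nu)\\-\nabla_\nu\mathcal L_\mu(x;\nu)\end{bmatrix}
=\begin{bmatrix}\nabla f(x)+T^T\nabla\mathrm M_{\mu g}(Tx+\mu\nu)\\ \mathbf{prox}_{\mu g}(Tx+\mu\nu)-Tx\end{bmatrix}.
$$

### A. Equilibrium points

The equation $F(x,\nu)=0$ is equivalent to the optimality conditions $\nu\in\partial g(Tx)$ and $\nabla f(x)+T^T\nu=0$. Thus the equilibria are the pairs $\psi^\star=(x^\star,\nu^\star)$ in which $\nu^\star$ is a Lagrange multiplier for (1). The proof in [4] works with deviations from such a pair, and so presupposes that one exists. We make the same assumption in Theorem 1 and drop it in Theorem 2.

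### B. Noise amplification

Let $w=(w_1,w_2)$, where $w_1$ and $w_2$ are independent Wiener processes in $\mathbb R^n$ and $\mathbb R^k$ with $\mathbb E[w_i(t)w_i^T(t)]=s_iIt$. The noisy dynamics [4, eq. (5)] are $\mathrm d\psi=-F(\psi)\,\mathrm dt+\mathrm dw$, that is,

$$
\psi(t)=\psi(0)-\int_0^tF(\psi(r))\,\mathrm dr+w(t). \tag{4}
$$

As usual, a solution has continuous paths and does not anticipate the noise: for $r\le t$, the increment $w(t)-w(r)$ is independent of the path of $\psi$ on $[0,r]$. We assume throughout that $\mathbb E\|\psi(0)\|^2<\infty$. The noise amplification is

$$
J:=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\|x(r)-x^\star\|^2\,\mathrm dr.
$$

Our proofs apply to every solution of (4) and do not rely on an existence theorem. For completeness, (4) has a unique global solution whenever $F$ is continuous and monotone [14, Theorem 3.1.1], and monotonicity is shown in (8) below.

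## III. Strongly convex problems

In this section, we bound the expected dissipation from above by the energy of the noise, and from below by the primal error. The main result follows by comparing the two bounds.

### A. An approach based on the chain rule

The first lemma uses no property of $F$ other than continuity.

*Lemma 1:* Let $\psi'\in\mathbb R^{n+k}$ be a point for which $D(\psi):=\langle\psi-\psi',F(\psi)\rangle$ is bounded below. Then every solution of (4) satisfies, for all $t>0$,

$$
2\,\mathbb E\int_0^tD(\psi(r))\,\mathrm dr\;\le\;\mathbb E\|\psi(0)-\psi'\|^2+(ns_1+ks_2)\,t. \tag{5}
$$

*Proof:* Fix $t$ and define

$$
u(r):=\psi(r)-\psi'+w(t)-w(r),\qquad 0\le r\le t.
$$

By (4), every path of $u$ is continuously differentiable, with $\dot u(r)=-F(\psi(r))$. Since $w(t)$ has zero mean and is independent of $\psi(0)$, the right-hand side of (5) equals $\mathbb E\|u(0)\|^2$.

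For $R>0$, let $\tau$ be the first time in $[0,t]$ at which $\|\psi\|\ge R$, with $\tau=t$ if there is none. The chain rule gives

$$
\begin{aligned}
\|u(0)\|^2&\ge\|u(0)\|^2-\|u(\tau)\|^2=2\int_0^\tau\langle u(r),F(\psi(r))\rangle\,\mathrm dr\\
&=2\int_0^\tau D(\psi(r))\,\mathrm dr+2\int_0^t\big\langle w(t)-w(r),\,\mathbf 1_{\{r<\tau\}}F(\psi(r))\big\rangle\,\mathrm dr.
\end{aligned} \tag{6}
$$

The vector $\mathbf 1_{\{r<\tau\}}F(\psi(r))$ has norm at most $\max_{\|\psi\|\le R}\|F(\psi)\|$. It is determined by the path of $\psi$ on $[0,r]$, and is therefore independent of the zero-mean increment $w(t)-w(r)$. By Fubini's theorem, the last integral in (6) has zero mean, so

$$
2\,\mathbb E\int_0^\tau D(\psi(r))\,\mathrm dr\le\mathbb E\|u(0)\|^2.
$$

As $R\to\infty$, continuity of the paths gives $\tau\uparrow t$. Monotone convergence, applied to $D-\inf D$, yields (5). ∎

### B. Structural properties from convexity

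*Lemma 2:* For all $\psi=(x,\nu)$ and $\psi'=(x',\nu')$,

$$
\langle\psi-\psi',F(\psi)\rangle\;\ge\;\mathcal L_\mu(x;\nu')-\mathcal L_\mu(x';\nu)+\tfrac{m_f}2\|x-x'\|^2 \tag{7}
$$

and

$$
\langle\psi-\psi',F(\psi)-F(\psi')\rangle\;\ge\;m_f\|x-x'\|^2. \tag{8}
$$

*Proof:* By (3), $\mathcal L_\mu$ is $m_f$-strongly convex in $x$. By (2), it is an infimum of affine functions of $\nu$, and hence concave in $\nu$. The corresponding tangent inequalities at $(x,\nu)$ are

$$
\begin{aligned}
\langle x-x',\nabla_x\mathcal L_\mu(x;\nu)\rangle&\ge\mathcal L_\mu(x;\nu)-\mathcal L_\mu(x';\nu)+\tfrac{m_f}2\|x-x'\|^2,\\
-\langle\nu-\nu',\nabla_\nu\mathcal L_\mu(x;\nu)\rangle&\ge\mathcal L_\mu(x;\nu')-\mathcal L_\mu(x;\nu).
\end{aligned}
$$

Their sum is (7). Adding (7) to the same inequality with $\psi$ and $\psi'$ exchanged gives (8). ∎

### C. Main result

We now obtain [4, Theorem 3], together with a finite-horizon version.

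*Theorem 1:* Let $f$ be continuously differentiable and $m_f$-strongly convex, let $g$ be closed, proper, and convex, and let $\psi^\star=(x^\star,\nu^\star)$ be an equilibrium of the noiseless dynamics. For any $T$, any $\mu>0$, and any $t>0$, every solution of (4) with $\mathbb E\|\psi(0)\|^2<\infty$ satisfies

$$
\frac1t\int_0^t\mathbb E\|x(r)-x^\star\|^2\,\mathrm dr\;\le\;\frac{ns_1+ks_2}{2m_f}+\frac{\mathbb E\|\psi(0)-\psi^\star\|^2}{2m_f\,t}. \tag{9}
$$

In particular,

$$
J\;\le\;\frac{ns_1+ks_2}{2m_f}. \tag{10}
$$

*Proof:* Since $F(\psi^\star)=0$, inequality (8) gives $\langle\psi-\psi^\star,F(\psi)\rangle\ge m_f\|x-x^\star\|^2$. Apply Lemma 1 with $\psi'=\psi^\star$ and divide by $2m_ft$ to get (9). Letting $t\to\infty$ gives (10). ∎

In this proof, the two tangent inequalities take the place of the feedback representation, the quadratic constraints, and the LMI of [4]. Neither cocoercivity of a gradient nor firm non-expansiveness of the proximal operator is invoked. No computation involves $T$ or $\mu$, which explains why the bound is independent of both.

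The calculation (6) takes the place of the performance lemma of [4]. One could also bypass the LMI by combining the Lyapunov computation in [1] with Itô's formula, in the manner of [7]–[10]. That route still requires the Itô integral, its martingale property, and the second-order correction to the chain rule. In our proof, the constant $ns_1+ks_2$ is simply $\mathbb E\|w(t)\|^2/t$.

The constant in (10) is known to be sharp. For $f(x)=\frac{m_f}2\|x\|^2$, $g$ the indicator function of $\{0\}$, and $T$ of full row rank, the exact value of $J$ in [4, Theorem 1] tends to the right-hand side of (10) as $T\to0$.

## IV. Beyond problems with a Lagrange multiplier

A feasible problem need not have a Lagrange multiplier. For example, let $f(x)=\frac12(x-1)^2$ on $\mathbb R$, let $Tx=(x,0)$, and let $g$ be the indicator function of the closed unit disk centered at $(0,1)$. Then $x^\star=0$ and $f'(0)=-1$, whereas $T^T\nu=0$ for every $\nu\in\partial g(0)$. The noiseless dynamics thus have no equilibrium.

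Lemma 1 does not require $\psi'$ to be an equilibrium, so an approximate multiplier is enough. To construct one, we use the standard fact that $\mathrm M_{\delta g}$ increases pointwise to $g$ as $\delta\downarrow0$ [13, Theorem 1.25].

*Theorem 2:* Let $f$ be continuously differentiable and $m_f$-strongly convex, let $g$ be closed, proper, and convex, and let (1) be feasible. For any $\mu>0$, every solution of (4) with $\mathbb E\|\psi(0)\|^2<\infty$ satisfies (10).

*Proof:* Let $p^\star$ be the optimal value of (1), fix $\varepsilon\in(0,m_f/2)$, and define the strongly convex function

$$
f_\varepsilon(x):=f(x)-\left(\tfrac{m_f}2-\varepsilon\right)\|x-x^\star\|^2.
$$

Strong convexity of the objective gives $f(x)+g(Tx)\ge p^\star+\frac{m_f}2\|x-x^\star\|^2$. Hence $f_\varepsilon(x)+g(Tx)\ge p^\star$ for all $x$. The sets

$$
\{x:\ f_\varepsilon(x)+\mathrm M_{\delta g}(Tx)\le p^\star-\varepsilon\},\qquad\delta>0,
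$$

therefore have empty intersection. They are compact by strong convexity and they shrink as $\delta\downarrow0$, so one of them is empty.

Fix such a $\delta$, let $\hat x$ minimize $f_\varepsilon(x)+\mathrm M_{\delta g}(Tx)$, and set $\nu':=\nabla\mathrm M_{\delta g}(T\hat x)$. The convex function

$$
(x,z)\mapsto f_\varepsilon(x)+\mathrm M_{\delta g}(z)+\langle\nu',Tx-z\rangle
$$

has zero gradient at $(\hat x,T\hat x)$, where its value exceeds $p^\star-\varepsilon$. It thus exceeds $p^\star-\varepsilon$ everywhere. Since $g\ge\mathrm M_{\delta g}$ and the quadratic penalty in (2) is nonnegative,

$$
\mathcal L_\mu(x;\nu')\ge p^\star-\varepsilon+\left(\tfrac{m_f}2-\varepsilon\right)\|x-x^\star\|^2\quad\text{for all }x.
$$

Choosing $z=Tx^\star$ in (2) shows that $\mathcal L_\mu(x^\star;\nu)\le p^\star$ for all $\nu$. With $\psi':=(x^\star,\nu')$, inequality (7) now gives

$$
\langle\psi-\psi',F(\psi)\rangle\ge(m_f-\varepsilon)\|x-x^\star\|^2-\varepsilon.
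$$

Applying Lemma 1, dividing by $t$, and letting $t\to\infty$ yields $2(m_f-\varepsilon)J\le ns_1+ks_2+2\varepsilon$. Letting $\varepsilon\downarrow0$ proves (10). ∎

## V. Concluding remarks

We have derived the noise amplification bound of [4] from the convex-concave structure of the proximal augmented Lagrangian and one application of the ordinary chain rule. For feasible problems with a continuously differentiable, strongly convex $f$ and a closed, proper, convex $g$, the bound requires no Lipschitz gradient, rank condition, or Lagrange multiplier. Like the result of [4], it controls the time average of the primal mean-squared error. It does not bound the long-run variance of the dual variable, which can be infinite.
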